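# The Price of Polynomial Time in Model Selection for Novelty Detection with Error Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the best linear combination of $d$ novelty detectors be found in polynomial time, without labeled anomalies and with control of the false discovery rate (FDR)? We determine how much power is lost by insisting on polynomial time. Our procedure, EnvMS, takes pre-trained scores of finite bit length and controls the FDR in finite samples.

In the two-group model with polynomially many observations, EnvMS competes with every linear detector, once that detector's error rates are replaced by their *monotone envelopes*. No margin, smoothness or distributional shape is assumed. In particular, suppose a linear detector orders the likelihood ratio correctly up to a factor $\rho$. Then EnvMS has the power of a detector with both error rates multiplied by $\rho$, provided such a detector meets the FDR constraint with slack. For $\rho=1$ this is the power of the likelihood-ratio oracle.

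Conversely, under subexponential hardness of continuous learning with errors, no polynomial-time FDR-controlling procedure can reduce the factor $\rho$ on either error rate, uniformly over FDR levels and outlier proportions. Exhaustive search needs no such factor.

## 1 Introduction

In novelty detection one has a clean sample and must flag the outliers in an unlabeled test sample. Many detectors are available, and there are no labeled outliers with which to compare them. AutoMS, by Zhang et al. [1], calibrates each detector at a target FDR and keeps the one with the most discoveries. Its authors note that the pool of detectors may be infinite, but the algorithm visits every member of the pool.

The most natural infinite pool consists of all weighted combinations of $d$ base scores. With suitably transformed scores it contains averaging, Fisher's and Stouffer's rules, voting, unions and intersections. Its VC dimension is only $d+1$, so searching it is statistically cheap. The obstacle is computation. Later work provides finite-sample FDR control after data-driven selection [2–4], but it does not say how much of the power of such a pool an efficient procedure can attain.

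We show that the answer is governed by how well a detector *ranks* points. Errors that become rarer with distance from the decision boundary cost nothing extra. When errors can recur far from the boundary, an efficient procedure is charged as if they occurred at that rate at all nearer points too. We call the resulting charge the monotone envelope.

Our contributions are the following.

(1) We construct a polynomial-time procedure with finite-sample FDR control. In the two-group model it attains the envelope error rates of every linear detector, subject to the FDR constraint (Theorem 1). It applies to arbitrary distributions of $b$-bit scores.

(2) We deduce that a detector whose ranking is correct up to a factor $\rho$ is matched up to the same factor in both error rates (Corollary 1). If the likelihood ratio is any monotone function of some linear detector, the loss is arbitrarily small.

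(3) Under a lattice-based hardness assumption, the factor $\rho$ is optimal for each error rate separately (Theorem 2). The lower bound covers all polynomial-time procedures, including those whose output lies outside the pool.

## 2 Related Work

**FDR Control.** Bates et al. [5] proved that the Benjamini–Hochberg (BH) procedure [6] controls the FDR when applied to split-conformal p-values. Our validity statement is an application of their theorem. Learning a score by contrasting clean and unlabeled data goes back at least to Blanchard et al. [7]. AdaDetect [2] combines this idea with exact FDR control. Its power bound for a general class assumes that an empirical risk minimizer can be computed.

**Model Selection in Novelty Detection.** AutoMS [1] bounds the false discovery proportion of the selected detector under stability conditions. Bai and Jin [3] and Lee et al. [4] select among finitely many candidates with exact FDR control. Hardt and Ullman [8] found a computational barrier to avoiding false discoveries in a different problem, that of answering adaptive queries.

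**Efficient Learning of Linear Rules.** Kalai [9] and Kalai and Sastry [10] learn monotone functions of a linear index, in time depending on a Lipschitz constant. Diakonikolas et al. [11] learn halfspaces without a margin when the noise is bounded by a constant. Chen et al. [12] treat odd Lipschitz links with an adversary who may reduce the noise. Their guarantee is the closest precursor of our envelope bound. Theorem 1 allows unknown, asymmetric and discontinuous links, needs no margin, and holds at all operating points at once. Even for $\rho=1$, we know of no earlier polynomial-time guarantee for arbitrary monotone links and arbitrary distributions. We borrow outlier removal from [13, 14], split-and-merge boosting from [9, 15], and the use of the covariance between index and label from [9].

**Hardness.** Lower bounds for learning noisy halfspaces appear in [16–19]. From them we take the hidden periodic direction, the lift to monomials, and the idea of varying the period to blur the tails. What is new in Theorem 2 is an instance whose *entire ranking* is correct up to a prescribed factor. This is what makes the constant match the algorithm's.

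## 3 Methodology: Envelope Model Selection

### 3.1 Problem Definition

The base detectors are trained beforehand on separate data. Each observation is represented by its vector of scores in $\mathcal X=\mathbb Z^d\cap[-2^b,2^b]^d$. We observe a clean sample $\mathcal D$ of size $m$, drawn i.i.d. from $P_0$, and a test sample $\mathcal U$ of size $n$.

The FDR is the expected fraction of inliers among the flagged points. The true discovery rate (TDR) is the expected fraction of outliers that are flagged. In both, $0/0=0$.

**Assumption 1** (Two groups). The test points are i.i.d. and independent of $\mathcal D$. Each is an outlier drawn from $P_1$ with probability $\pi_1$, and otherwise an inlier drawn from $P_0$.

Write $\pi_0=1-\pi_1$ and $Q=\pi_0P_0+\pi_1P_1$, and let $p_0,p_1$ be the mass functions. None of these is known.

A *linear detector* is an affine function $T$. It flags the set $H=\{T>0\}$, and its *error pair* is $(v,u)=(P_0(H),P_1(H^c))$. We call a pair $(v,u)$ **$\varepsilon$-feasible** at level $\alpha$ if

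$$v+\varepsilon\le\alpha\{\pi_0v+\pi_1(1-u)\}.\tag{1}$$

This is the population form of the constraint in AutoMS, with slack $\varepsilon$. It implies $\pi_1\ge\varepsilon$, and it is preserved when $v$ or $u$ decreases.

**Definition 1** (Envelope). An envelope of $T$ consists of two nonincreasing functions $h_0,h_1:[0,\infty)\to[0,\infty)$ such that

$$p_0(x)\le h_0(T(x))\,p_1(x)\quad(x\in H),\qquad p_1(x)\le h_1(-T(x))\,p_0(x)\quad(x\notin H).$$

Its *envelope pair* is $(V(\mathcal X),U(\mathcal X))$, where

$$V(C)=\sum_{x\in C\cap H}h_0(T(x))p_1(x),\qquad U(C)=\sum_{x\in C\setminus H}h_1(-T(x))p_0(x).\tag{2}$$

Let $\mathcal E$ be the convex hull of all envelope pairs of all linear detectors, together with the true error pairs of all base rules $\{x_i>t\}$.

**Definition 2** (Inversion factor). The inversion factor of $T$ is the least $\rho\in[1,\infty]$ such that

$$p_1(x)p_0(x')\le\rho\,p_1(x')p_0(x)\quad\text{whenever }T(x)\le T(x').$$

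In words, a point ranked lower has at most $\rho$ times the likelihood ratio of a point ranked higher.

### 3.2 Construction of EnvMS

Let $M$ be the law of $(X,Y)$, where $Y$ is a fair coin, $X\sim P_0$ if $Y=0$, and $X\sim Q$ if $Y=1$. We can sample from $M$ without anomaly labels, using one clean point or one test point per draw. The parameters $N,N_0,I,B,\Lambda$ below are polynomial in $(d,b,1/\varepsilon)$ and are specified in Appendix A.1.

---

**Algorithm 1** EnvMS

1. Set aside $N_0$ clean points and $N_0$ test points, and use them to draw from $M$. If there are too few points, flag nothing.
2. Set $s_0\equiv1/2$. For $t=0,\dots,I-1$:
   - Draw a fresh batch. For each level set $C$ of $s_t$ that receives at least $N$ points, run Algorithm 2 on the first $N$ of them. Cut $C$ in two by the returned set.
   - Draw another batch. On each resulting piece, including uncut level sets, let $s_{t+1}$ be the sample mean of $Y$, rounded to a multiple of $1/B$. Use $0$ if the piece receives no points.
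3. Let $s=s_t$ for a uniformly random $t\in\{0,\dots,I-1\}$. Score each remaining point by $S=s(X)+W/(2B)$, with independent $W\sim\mathrm{Unif}[0,1]$.
4. Give the remaining test point $i$ the p-value $(1+\#\{j:S_j\ge S_i\})/(m-N_0+1)$, where $j$ runs over the remaining clean points. Apply BH at level $\alpha$.

---

**Algorithm 2** Split

1. Append a coordinate $1$ to each of the $N$ points. Let $\Sigma=\sum xx^\top$, summed over the points currently retained.
2. While some retained point has $x^\top\Sigma^+x>\Lambda/N$, remove one such point and update $\Sigma$.
3. Set $E=\{x\in\operatorname{range}\Sigma:x^\top\Sigma^+x\le\Lambda/N\}$ and $\hat w=\Sigma^+\widehat{\operatorname{Cov}}(Y,X\mathbf 1_E(X))$. Sample covariances use all $N$ points.
4. Among the sets $\{x\in E:\pm\hat w^\top x>t\}$ and $\{x_i>t\}$, return a set $A$ maximizing $|\widehat{\operatorname{Cov}}(Y,\mathbf 1_A)|$.

---

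**Rationale.** The procedure never looks for the best linear detector. Suppose that, inside a level set, some envelope promises smaller errors than random guessing. Monotonicity then forces $T$ to be correlated with $Y$ there. Algorithm 2 detects such a correlation at any scale of $T$, and the resulting cut lowers the prediction error for $Y$. This can happen only polynomially often. Afterwards, flagging each level set with a suitable probability is as good as any envelope.

## 4 Statistical and Computational Guarantees

**Theorem 1** (FDR control and power). *Let $\alpha,\varepsilon\in(0,1)$. EnvMS runs in time polynomial in $(d,b,m,n,1/\varepsilon)$.*

*(a) If the test inliers and the clean points are i.i.d. from $P_0$ and independent of the outliers, then $\mathrm{FDR}\le\alpha$.*

*(b) There is a polynomial $N_*(d,b,1/\varepsilon)$ such that, under Assumption 1 and for $m,n\ge N_*$,*

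$$\mathrm{TDR}\ge1-u-\varepsilon\qquad\text{for every $\varepsilon$-feasible }(v,u)\in\mathcal E.$$

*(c) Suppose the last step of Algorithm 2 also searches all halfspaces, at exponential cost. Then (a) and (b) remain true with the true error pairs of all linear detectors added to $\mathcal E$.*

**Corollary 1.** *Suppose Assumption 1 holds and $m,n\ge N_*$. If a linear detector has inversion factor $\rho<\infty$ and error pair $(v,u)$, and $(\rho v,\rho u)$ is $\varepsilon$-feasible, then EnvMS satisfies*

$$\mathrm{TDR}\ge1-\rho u-\varepsilon.$$

*If some linear detector has $\rho=1$, then $\mathrm{TDR}\ge1-u-\varepsilon$ for the error pair $(v,u)$ of every $\varepsilon$-feasible rule, linear or not.*

The converse uses continuous learning with errors (CLWE) [20]. Let $w\in\mathbb R^k$ be a unit vector and $\gamma=2\sqrt k$. A *CLWE sample* is a pair $(y,z)$ with

$$y\sim N\big(0,I_k/(2\pi)\big),\qquad z=\gamma\langle y,w\rangle+e\bmod1,\qquad e\sim N\big(0,k^{-2}/(2\pi)\big),$$

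where $e$ is independent of $y$. In a *null sample*, $z$ is instead uniform and independent of $y$.

**Assumption 2** (Hardness). For some $c>1/2$, no randomized algorithm running in time $2^{k^c}$ distinguishes independent CLWE samples, with a common uniformly random $w$, from null samples with an advantage bounded away from zero as $k\to\infty$.

CLWE is supported by reductions from worst-case lattice problems [20] and from learning with errors [21]. Subexponential assumptions of this kind are also used in [18, 19].

**Theorem 2** (The factor $\rho$ is necessary). *Suppose Assumption 2 holds. Fix $\rho>1$, $a\in(0,1]$, $\alpha,\pi_1\in(0,1)$ and $\delta>0$. Consider any randomized polynomial-time procedure with $\mathrm{FDR}\le\alpha$ under Assumption 1. Let the sample sizes $m(d)$ and $n(d)\to\infty$ be efficiently computable and polynomially bounded. Each of the following occurs for infinitely many $d$, for some $P_0,P_1$ with $b\le d$.*

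*(i) A linear detector has inversion factor at most $\rho$, with $v\le\delta$ and $u\le a/\rho+\delta$, but the procedure has*

$$\mathrm{TDR}\le1-a+a\alpha/\pi_0+\delta.$$

*(ii) A linear detector has inversion factor at most $\rho$, with $v\le a/\rho+\delta$ and $u\le\delta$, but the procedure has*

$$\mathrm{TDR}\le\alpha/\varphi+\delta,\qquad\varphi=\frac{\pi_0a}{\pi_0a+\pi_1}.$$

*Remark* 1 (Sharpness). Let $\delta,\varepsilon\to0$. In (i), with $a<1$, EnvMS misses at most a fraction $a$ of the outliers. No efficient procedure guarantees less than $a(1-\alpha/\pi_0)$, whereas exhaustive search misses at most $a/\rho$. In (ii), EnvMS has full power if $\varphi<\pi_0\alpha$, and no efficient procedure guarantees full power if $\varphi>\alpha$. Taking $\alpha$ or $\pi_1$ small shows that neither occurrence of $\rho$ in Corollary 1 can be replaced by a smaller constant. We prove this for each error rate separately, not for both at once.

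*Remark* 2 (No ranking condition). Take $a=1$ and $\rho$ large in (i). The pool then contains a nearly perfect detector, yet the TDR is at most about $\alpha/\pi_0$. The same TDR is obtained by flagging every test point with probability $\alpha/\pi_0$, ignoring the data.

*Remark* 3 (Scope). The envelope is a pointwise bound, so a set of small probability can make it large. Theorem 2 shows that this sensitivity is unavoidable in the worst case. The polynomials in Theorem 1 have high degree, and EnvMS uses sample splitting in place of the Jackknife of [1].

## 5 Examples and Evaluation

Our evaluation is analytical; we report no experiments.

**Monotone models.** If $p_1(x)=g(w^\top x)p_0(x)$ with $g$ nondecreasing, then $\rho=1$. The distribution $P_0$ is arbitrary and $g$ may jump. One example is a set of detectors that are independent within each group, with all score bins having positive probability and the bin indicators used as coordinates.

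**Misspecified models.** If $p_1(x)=g(w^\top x)e^{f(x)}p_0(x)$ with $|f|\le c$, then $\rho\le e^{2c}$, however complicated $f$ is.

**Bounded noise.** If $p_0\le c_0p_1$ on a halfspace and $p_1\le c_1p_0$ off it, constant envelopes give a pair no larger than $(c_0,c_1)$. The inversion factor may be infinite in this case.

Table 1: Error pairs that can be matched, given a linear detector with errors $(v,u)$. All entries are subject to feasibility and to the slack $\varepsilon$.

| Detector | Exhaustive search | EnvMS | Polynomial-time limit (Assumption 2) |
|---|---|---|---|
| Single base score | $(v,u)$ | $(v,u)$ | No loss |
| $\rho=1$ | $(v,u)$ | $(v,u)$ | No loss |
| $1<\rho<\infty$ | $(v,u)$ | $(\rho v,\rho u)$ | Each factor is necessary |
| Unrestricted | $(v,u)$ | Envelope pair | Worst-case TDR near $\alpha/\pi_0$ |

## 6 Conclusion

In the pool of all linear combinations of detectors, exhaustive search attains true error rates and polynomial time attains their monotone envelopes. Under Assumption 2, the worst-case gap in each error rate is the inversion factor. Reducing the sample size and removing its dependence on the bit length remain open.

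## References

[1] Y. Zhang, H. Jiang, H. Ren, C. Zou, D. Dou. AutoMS: Automatic model selection for novelty detection with error rate control. NeurIPS, 2022.

[2] A. Marandon, L. Lei, D. Mary, E. Roquain. Adaptive novelty detection with false discovery rate guarantee. Ann. Statist., 2024.

[3] T. Bai, Y. Jin. Optimized conformal selection. arXiv:2411.17983.

[4] J. Lee, I. Popov, Z. Ren. Full conformal novelty detection. arXiv:2501.02703.

[5] S. Bates, E. Candès, L. Lei, Y. Romano, M. Sesia. Testing for outliers with conformal p-values. Ann. Statist., 2023.

[6] Y. Benjamini, Y. Hochberg. Controlling the false discovery rate. JRSS B, 1995.

[7] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. JMLR, 2010.

[8] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

[9] A. Kalai. Learning monotonic linear functions. COLT, 2004.

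[10] A. Kalai, R. Sastry. The Isotron algorithm. COLT, 2009.

[11] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019.

[12] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification. NeurIPS, 2020.

[13] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[14] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

[15] Y. Mansour, D. McAllester. Boosting using branching programs. JCSS, 2002.

[16] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.

[17] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT, 2022.

[18] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.

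[19] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.

[20] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC, 2021.

[21] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS, 2022.

## A Proofs

### A.1 Proofs of the Theorems

**Notation.** We write $Pf=\int f\,dP$, and use $M$ also for the marginal law $(P_0+Q)/2$ of $X$. For a set $C$, let $M_C$ be $M$ conditioned on $X\in C$. For a partition $\mathcal C$, let $y_{\mathcal C}(x)$ be the mean of $Y$ on the cell containing $x$.

Put $D=d+1$ and

$$\zeta=\frac{\varepsilon^2}{20},\quad\xi=\zeta^2,\quad\Lambda=\lceil32\xi^{-3}D^2\log(ND4^b)\rceil,\quad\tau=\frac{\xi^4}{512\Lambda},\quad\sigma=2\tau.$$

Choose $N\ge C_*D^2/\tau^2$, where $C_*$ is a large absolute constant. A polynomial $N$ suffices because $\tau^{-1}$ is logarithmic in $N$. Set

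$$\kappa=\xi\sigma^2/4,\qquad I=\lceil1/(\xi\sigma^2)\rceil,\qquad B=2\lceil\kappa^{-1/2}\rceil.$$

Each batch has size $N_1=\lceil(B+1)\max(8N/\xi,16/\kappa)\rceil$, and $N_0=2IN_1$.

A *comparator* is a pair of measures $(V,U)$ of one of two kinds:

- the measures (2) of an envelope;
- $V(C)=P_0(C\cap H)$ and $U(C)=P_1(C\setminus H)$, for a base rule $H$.

A set $C$ is **settled** if for every comparator there is $r\in[0,1]$ with

$$rP_0(C)\le V(C)+\xi M(C),\qquad(1-r)P_1(C)\le U(C)+\xi M(C).\tag{3}$$

Finally, let $n_1$ be the number of test outliers. For any count $0\le R_1\le n_1$, Assumption 1 gives

$$\mathbb E\left|\frac{R_1}{n_1\vee1}-\frac{R_1}{\pi_1n}\right|\le\mathbb E\left|1-\frac{n_1}{\pi_1n}\right|\le(\pi_1n)^{-1/2}.\tag{4}$$

**Proof of Theorem 1.** Each call to Algorithm 2 performs polynomially many rational matrix operations on raw data. Only polynomially many thresholds give distinct subsets of its sample. The function $s$ is evaluated by following at most $I$ cuts. Ties in $s$ can be broken by a random permutation. Hence the running time is polynomial.

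(a) Condition on the points set aside, the randomness that produces $s$, and all outliers. The remaining clean points and test inliers then have i.i.d. continuous scores. Under this condition BH on split-conformal p-values has FDR at most $\alpha$ [5].

(b) Fix an $\varepsilon$-feasible $(v,u)\in\mathcal E$, so that $\pi_1\ge\varepsilon\ge\xi$. Let $\mathcal C$ be the partition into level sets of $s$. By Lemma 3 and Markov's inequality, with probability at least $1-3\zeta$ the unsettled cells have $M$-mass at most $\zeta$ and $M|s-y_{\mathcal C}|\le\zeta$. Work on this event.

For one comparator, use (3) on the settled cells and $r=1$ on the others. Then average over the comparators whose convex combination is $(v,u)$. Since $P_0\le2M$, we obtain a function $r:\mathcal X\to[0,1]$, constant on cells, with

$$P_0r\le v+3\zeta,\qquad P_1r\ge1-u-\zeta.$$

Choose $\theta$ so that $r'(x)=\mathbb P(S\ge\theta\mid X=x)$ satisfies $Mr'=Mr$. The rule $r'$ puts its mass on the largest values of $s$, so $M[(r'-r)s]\ge0$. Both rules are constant on cells, and therefore

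$$\tfrac12Q(r'-r)=M[(r'-r)y_{\mathcal C}]\ge-\zeta.$$

As $P_0(r'-r)=-Q(r'-r)$, it follows that

$$P_0r'\le v+5\zeta,\qquad\pi_1P_1r'\ge\pi_1(1-u-\zeta)-4\zeta.$$

In particular $P_1r'\ge1-u-\varepsilon/4$. By (1),

$$P_0r'-\alpha Qr'=(1-\alpha\pi_0)P_0r'-\alpha\pi_1P_1r'\le-\varepsilon+10\zeta\le-\varepsilon/2.$$

Let $\hat V$ and $\hat R$ count the remaining clean and test points with $S\ge\theta$. Take $N_*\ge8N_0/\varepsilon$, enlarged if necessary by a fixed polynomial in $1/\varepsilon$. Hoeffding's inequality gives

$$\frac{1+\hat V}{m-N_0+1}\le\frac{\alpha\hat R}{n-N_0}$$

with probability at least $1-\varepsilon/8$. When this holds, BH flags all $\hat R$ of these test points. The expected number of outliers among the $\hat R$ points is $(n-N_0)\pi_1P_1r'$. Using (4),

$$\mathrm{TDR}\ge1-u-\frac\varepsilon4-3\zeta-\frac{N_0}n-\frac\varepsilon8-(\varepsilon n)^{-1/2}\ge1-u-\varepsilon.$$

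(c) Allow every halfspace as a comparator of the second kind. The proof of Lemma 2 uses only two facts about such a set: it is among the candidates searched, and it belongs to the class $\mathcal A$ defined there. Both still hold, and nothing else changes. $\square$

**Proof of Corollary 1.** Discard the points where $p_0=p_1=0$.

Suppose some $x'\in H$ has $p_1(x')=0$. Then $p_1$ vanishes on $\{T\le T(x')\}$, and we raise the threshold to the largest such $T(x')$. Suppose instead that some $x'\notin H$ has $p_0(x')=0$. Then $p_0$ vanishes on $\{T\ge T(x')\}$, and we lower the threshold to just below the smallest such $T(x')$. Neither change increases an error rate or alters $\rho$. We may therefore assume that $p_1>0$ on $H$ and $p_0>0$ off $H$.

With $\max\emptyset=0$, define

$$h_0(t)=\max_{x\in H,\ T(x)\ge t}\frac{p_0(x)}{p_1(x)},\qquad h_1(t)=\max_{x\notin H,\ -T(x)\ge t}\frac{p_1(x)}{p_0(x)}.$$

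These functions form an envelope. Definition 2 gives $h_0(T(x))p_1(x)\le\rho p_0(x)$ on $H$ and $h_1(-T(x))p_0(x)\le\rho p_1(x)$ off $H$. So the envelope pair is at most $(\rho v,\rho u)$, and Theorem 1 applies.

If $\rho=1$, the likelihood ratio is a nondecreasing function of $T$. By the Neyman–Pearson lemma, every rule is dominated by a mixture of two threshold rules based on $T$. Its error pair is therefore dominated by a point of $\mathcal E$. $\square$

**Proof of Theorem 2.** Choose $\rho'\in(1,\rho)$ and then $\delta'\in(0,1)$ such that

$$\max\{1+2\delta'\rho',\ (1+\delta')\rho'\}\le\rho,\qquad a/\rho'+\delta'\le a/\rho+\delta.$$

Take $G,G_w,\lambda,T,K$ from Lemma 4 with accuracy $\delta'$. Let

$$\tilde G=G/\rho'+(1-1/\rho')G_w.$$

Its density with respect to $G$ is $g=1/\rho'+(1-1/\rho')\lambda\ge1/\rho'$.

*Inversion factor.* Let $T(x)\le T(x')$. Lemma 4(i) leaves two cases.

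- If $\lambda(x)\le T(x)+\delta'$, then $\lambda(x)\le\lambda(x')+2\delta'$. Hence $g(x)\le(1+2\delta'\rho')g(x')$.
- Otherwise $g(x)\le1+\delta'\le(1+\delta')\rho'g(x')$.

In both cases $g(x)\le\rho g(x')$.

Add one coordinate that is zero on the support of $G$, and let $x_*$ be a point at which it equals one. Give this coordinate a weight large enough that $T(x_*)$ exceeds $K$ and all values of $T$ on the support of $G$. Write $\Delta_*$ for the point mass at $x_*$, and define

$$\text{(i)}\quad P_0=G,\quad P_1=(1-a)\Delta_*+a\tilde G;\qquad\qquad\text{(ii)}\quad P_0=(1-a)\Delta_*+a\tilde G,\quad P_1=G.$$

In (i) use the detector that flags $\{T>K\}$. In (ii) use the detector that flags the complement, which on a finite support is an open halfspace for $-T$. Both have inversion factor at most $\rho$. Lemma 4(ii) gives the stated error rates.

*Null instances.* Replace $G_w$ by $G$, so that $\tilde G=G$.

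In (i), given the observations, each test point other than $x_*$ is an outlier with odds $\pi_1a/\pi_0$. Let $R_0$ and $R_1$ be the numbers of false and true discoveries. Then $\mathbb ER_0\le n\,\mathrm{FDR}\le\alpha n$, and so

$$\mathbb ER_1\le\pi_1n(1-a)+\frac{\pi_1a}{\pi_0}\,\mathbb ER_0\le\pi_1n\Big(1-a+\frac{a\alpha}{\pi_0}\Big).$$

By (4), $\mathrm{TDR}\le1-a+a\alpha/\pi_0+o(1)$.

In (ii), every test point is an inlier with conditional probability at least $\varphi$. Thus $\alpha\ge\varphi\,\mathbb P(\text{some point is flagged})\ge\varphi\,\mathrm{TDR}$.

*Reduction.* Suppose that one of the asserted bounds fails for every $w$ and all large $k$. Given samples that are either CLWE or null, use Lemma 4(iii) to generate $\mathcal D$ and $\mathcal U$, keeping the test labels. Run the procedure. Output $1$ with probability equal to the fraction of outliers that it flags.

The probability of outputting $1$ is the TDR of the corresponding instance, so the advantage is at least $\delta-o(1)$. The expected time is $\mathrm{poly}(d)=2^{O(\sqrt k\log k)}$. Stopping at time $2^{k^c}$ changes the advantage by $o(1)$. Working with $\mathrm{poly}(k)$ bits of precision also changes it by $o(1)$, since only $2^{o(k)}$ points are generated. This contradicts Assumption 2. $\square$

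### A.2 Some Lemmas

The first lemma turns an envelope into a difference of means.

**Lemma 1.** *Let $(V,U)$ come from an envelope of $T$. Let $C$ have $a_i=P_i(C)>0$, and put $\mu_i=P_i(\cdot\mid C)$. Suppose that*

$$V(C)/a_0+U(C)/a_1\le1-\xi/2,$$

*and that a set $E$ satisfies $\mu_i(E^c)\le\xi/4$ for $i=0,1$. Then $\mu_1(H\cap E)>0$ and*

$$(\mu_1-\mu_0)(T\mathbf 1_E)\ge\frac\xi8(\mu_0+\mu_1)(|T|\mathbf 1_E).$$

*Proof.* Put $v'=V(C)/a_0$, $u'=U(C)/a_1$ and $F=H\cap E$. Since $\mu_1(H^c)\le u'$, we have

$$\mu_1(F)\ge1-u'-\xi/4\ge v'+\xi/4.$$

On $F$ we have $\mu_0\le h(T)\mu_1$, where $h=(a_1/a_0)h_0$ is nonincreasing and $\int_Fh(T)\,d\mu_1\le v'$. Chebyshev's association inequality gives

$$\int_FT\,d\mu_0\le\int_FT\,h(T)\,d\mu_1\le\frac{v'}{\mu_1(F)}\int_FT\,d\mu_1\le\Big(1-\frac\xi4\Big)\int_FT\,d\mu_1.$$

Hence $\int_FT\,d(\mu_1-\mu_0)\ge\frac\xi8\int_FT\,d(\mu_0+\mu_1)$.

Apply the same argument on $E\setminus H$, with $-T$ in place of $T$ and the two measures exchanged. Adding the two inequalities proves the claim. $\square$

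**Lemma 2** (Unsettled sets can be cut). *Let $\pi_1\ge\xi$ and let $C$ be unsettled. Given $N$ independent draws from $M_C$, Algorithm 2 returns, with probability at least $3/4$, a set $A$ with $|\operatorname{Cov}_{M_C}(Y,\mathbf 1_A)|\ge\sigma$.*

*Proof.* Fix a comparator for which (3) has no solution, and use the notation of Lemma 1.

The choices $r=1$ and $r=0$ fail, so $a_0,a_1>\xi M(C)$. The choice $r=\min\{1,(V(C)+\xi M(C))/a_0\}$ also fails. Since $a_0\le2M(C)$, this gives

$$V(C)/a_0+U(C)/a_1<1-\xi/2.\tag{5}$$

The marginal of $M_C$ is a mixture of $\mu_0$ and $\mu_1$ in which each has weight at least $\xi^2/2$. Also, for any function $f$ of $X$,

$$\operatorname{Cov}_{M_C}(Y,f)=\frac{\pi_1a_0a_1}{4M(C)^2}\,(\mu_1-\mu_0)f,\qquad\frac{\pi_1a_0a_1}{4M(C)^2}\ge\frac{\xi^3}4.\tag{6}$$

*Uniform convergence.* Let $\mathcal A$ consist of the intersections of at most three sets defined by polynomial inequalities of degree at most two. It has VC dimension $O(D^2)$. It contains $E$, all halfspaces, and their intersections with $E$.

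By the VC inequality and the choice of $N$, with probability at least $3/4$ the sample estimates of $M_C(A)$ and $\operatorname{Cov}_{M_C}(Y,\mathbf 1_A)$ are within $\tau$ of their targets for all $A\in\mathcal A$. Work on this event. It suffices to find a candidate with $|\widehat{\operatorname{Cov}}|\ge3\tau$, because the returned set then has $|\operatorname{Cov}|\ge2\tau=\sigma$.

*Base rules.* If the comparator comes from a base rule $H$, then (5) says that $\mu_1(H)-\mu_0(H)>\xi/2$. By (6), the sample covariance of $H$ is at least $\xi^4/8-\tau\ge3\tau$.

*Envelopes.* We first bound the number of points removed. The product of the nonzero eigenvalues of $\Sigma$ is a sum of principal minors. It is therefore a positive integer, and it is at most $(ND4^b)^D$. Each removal either lowers the rank, or keeps the rank and multiplies this product by $1-x^\top\Sigma^+x\le e^{-\Lambda/N}$. So at most

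$$D+\frac{ND^2\log(ND4^b)}\Lambda\le\frac{N\xi^3}{16}$$

points are removed. All retained points lie in $E$. Thus $M_C(E^c)\le\xi^3/16+\tau\le\xi^3/8$, and $\mu_i(E^c)\le\xi/4$ for $i=0,1$. Lemma 1 therefore applies.

Write $T(x)=w^\top x$ in the augmented coordinates. By Lemma 1, $T$ does not vanish identically on $E$. Rescale $w$ so that

$$\sup_{x\in E}|w^\top x|^2=(\Lambda/N)\,w^\top\Sigma w=1.$$

The sample mean of $|T|\mathbf 1_E$ is then at least $w^\top\Sigma w/N=1/\Lambda$. Moreover,

$$T\mathbf 1_E=\int_0^1\big(\mathbf 1_{E\cap\{T>t\}}-\mathbf 1_{E\cap\{-T>t\}}\big)\,dt,\tag{7}$$

and the same identity with a plus sign represents $|T|\mathbf 1_E$. So the sample estimates for these two functions are accurate to $2\tau$. In particular $M_C(|T|\mathbf 1_E)\ge1/(2\Lambda)$.

Since $\mu_0+\mu_1\ge M_C$, Lemma 1 and (6) give

$$\widehat{\operatorname{Cov}}(Y,T\mathbf 1_E)\ge\frac{\xi^3}4\cdot\frac\xi8\cdot\frac1{2\Lambda}-2\tau=6\tau.$$

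By the Cauchy–Schwarz inequality, a positive multiple of $\hat w$ maximizes $\widehat{\operatorname{Cov}}(Y,w^\top X\mathbf 1_E)$ subject to $\sup_E|w^\top x|\le1$. Applying (7) to this maximizer yields a candidate with $|\widehat{\operatorname{Cov}}|\ge3\tau$. $\square$

**Lemma 3** (Most cells become settled). *Let $\pi_1\ge\xi$. Let $\mathcal C$ be the partition into level sets of the final function $s$, and let $\omega$ be the $M$-mass of its unsettled cells. Then $\mathbb E\omega\le2\xi$ and $\mathbb E\,M|s-y_{\mathcal C}|\le\xi$.*

*Proof.* Let $\mathcal C_t$ be the partition into level sets of $s_t$, and let $\omega_t$ be its unsettled mass. Let $\mathcal C'_t$ be the partition after the cuts. Write $\mathrm{Err}(\mathcal C)=M(Y-y_{\mathcal C})^2$.

*Cutting.* Cells of mass below $\xi/(B+1)$ have total mass at most $\xi$. Any other cell receives at least $8N$ points in expectation. By Chebyshev's inequality it receives at least $N$ with probability at least $3/4$. If it is unsettled, Lemma 2 shows that it is cut with $|\operatorname{Cov}|\ge\sigma$ with probability at least $1/2$.

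Cutting $C$ by $A$ never increases $\mathrm{Err}$, and lowers it by at least $M(C)\operatorname{Cov}_{M_C}(Y,\mathbf 1_A)^2$. Hence

$$\mathbb E\,\mathrm{Err}(\mathcal C'_t)\le\mathbb E\,\mathrm{Err}(\mathcal C_t)-\tfrac12\sigma^2(\mathbb E\omega_t-\xi).$$

*Merging.* Suppose a piece $P$ receives $N_P$ points of the second batch. Its sample mean has mean squared error at most $2/(N_P+1)$, and $M(P)\,\mathbb E[1/(N_P+1)]\le1/N_1$. There are at most $2(B+1)$ pieces. Including the rounding error,

$$\mathbb E\,M(s_{t+1}-y_{\mathcal C'_t})^2\le\frac{8(B+1)}{N_1}+\frac1{2B^2}\le\kappa.\tag{8}$$

Also $\mathrm{Err}(\mathcal C_{t+1})\le M(Y-s_{t+1})^2=\mathrm{Err}(\mathcal C'_t)+M(s_{t+1}-y_{\mathcal C'_t})^2$.

Summing over $t$ and using $\mathrm{Err}(\mathcal C_0)=1/4$,

$$\frac1I\sum_{t<I}\mathbb E\omega_t\le\xi+\frac1{2I\sigma^2}+\frac{2\kappa}{\sigma^2}\le2\xi.$$

Finally, $\mathcal C_{t+1}$ is coarser than $\mathcal C'_t$. Jensen's inequality and (8) give $\mathbb E\,M|s_{t+1}-y_{\mathcal C_{t+1}}|\le\sqrt\kappa\le\xi$. For $s_0$ this error is zero. $\square$

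The last lemma builds the hard distributions. Their likelihood ratio has sharp peaks in a central slab and is nearly one outside it. A polynomial of low degree can follow the peaks while staying below the ratio everywhere.

**Lemma 4.** *Fix $\delta\in(0,1)$. For all large $k$ and all unit vectors $w\in\mathbb R^k$, there are distributions $G$ and $G_w$ on $\mathcal X$, an affine function $T$ and a constant $K$ with the following properties. Here $d=2^{O(\sqrt k\log k)}$, $b=O(\sqrt k\log k)$ and $b\le d$. The distribution $G$ does not depend on $w$, and $\lambda=dG_w/dG$ exists.*

*(i) On the support of $G$, we have $T\le\lambda+\delta$. At each point of the support, either $\lambda\le T+\delta$ or $\lambda\le1+\delta$.*

*(ii) $G(T>K)\le\delta$ and $G_w(T\le K)\le\delta$.*

*(iii) $G$ can be sampled in time $\mathrm{poly}(d)$. One algorithm, with expected time $\mathrm{poly}(d)$, turns CLWE samples with secret $w$ into a draw from $G_w$, and null samples into a draw from $G$.*

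*Proof.* Put $\eta=\delta/6$, $K=1+1/\delta$ and $\beta=\eta/(2K+4)$. Choose an integer $J$ and then $h\in(0,1]$ such that

$$\frac9{4J\beta^2}\le\eta,\qquad\frac{36Jh^2}{\beta^2}\le\eta.$$

None of these constants depends on $k$. Let $\|z\|$ denote the distance from $z$ to the nearest integer. The Fejér kernel

$$F(z)=\sum_{|j|<J}(1-|j|/J)e^{2\pi\mathrm ijz}$$

has mean one on $[0,1]$ and satisfies $0\le F(z)\le\min\{J,\ 1/(4J\|z\|^2)\}$.

*Sampling.* Write $y=r\theta$ with $r=|y|$. Then $\theta$ is uniform on the sphere and independent of $r$. Put $r_0=\sqrt{k/(2\pi)}$. The density of $r$ is bounded below by an absolute constant on $[r_0,r_0+1]$. So rejection sampling, at constant expected cost, makes $r$ uniform on $[r_0,r_0+h]$.

Next accept the sample with probability $F(z)/J$, and retain only $\theta$. For null samples, the accepted $\theta$ is uniform. For CLWE samples it has density $\ell(s)/Z$ with respect to the uniform law, where

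$$s=\langle\theta,w\rangle,\qquad\ell(s)=\mathbb E_{r,e}F(\gamma rs+e),$$

and $Z$ is the normalizing constant.

Under the uniform law, $\mathbb Es^2=1/k$ and $\sqrt k\,s\to N(0,1)$ in total variation. Hence $\gamma rs\bmod1$ tends to the uniform distribution in total variation, uniformly in $r\ge r_0$. It follows that $Z\to1$, and that $\mathcal B=\{\|\gamma r_0s\|\le\beta\}$ has uniform measure $2\beta+o(1)$.

Round $k^3\theta$ to $q\in\mathbb Z^k$. Let $x$ list the monomials in $q$ of degrees $1$ to $L$, where $L=O(\sqrt k)$ is chosen below. Let $G$ and $G_w$ be the laws of $x$ in the null and CLWE cases. This gives (iii) and the bounds on $d$ and $b$.

*A polynomial minorant.* Use the Fourier expansion of $F$. Averaging it over $r$, and separately differentiating it, gives for all real $s\ne0$ and all $j\ge0$

$$|\ell(s)-1|\le\frac J{\gamma h|s|},\qquad\sup_{\mathbb R}|\ell^{(j)}|\le J\Omega^j,\qquad\Omega=2\pi J\gamma(r_0+1)=O(k).$$

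Let $s_*=k^{-1/2}\max\{J/(h\eta),\eta^{-1/2}\}$. Then $|\ell(s)-1|\le\eta$ for $|s|\ge s_*$. The set $\{|s|>s_*\}$ has uniform measure at most $\eta$.

Let $L$ be the least even integer above $\max\{6\Omega s_*,\log_2(2J/\eta)\}$, so that $L=O(\sqrt k)$. Define

$$p(s)=\sum_{j<L}\frac{\ell^{(j)}(0)}{j!}s^j-\frac{J\Omega^L}{L!}s^L.$$

By Taylor's theorem, $p\le\ell$ on all of $\mathbb R$. For $|s|\le s_*$,

$$\ell(s)-p(s)\le2J\,(3\Omega s_*/L)^L\le\eta.$$

Put $\tilde s=\langle q,w\rangle/k^3$ and $T(x)=p(\tilde s)$. This is an affine function of $x$. We have $|\tilde s-s|\le k^{-5/2}$, and $\ell$ is bounded and $O(k)$-Lipschitz. Also $\lambda(x)$ is the average of $\ell(s)/Z$ over the $\theta$ that round to $q$. So, uniformly,

$$\lambda(x)=\ell(\tilde s)+o(1)=\ell(s)/Z+o(1).$$

Consequently $T\le\lambda+\delta$ everywhere on the support. If $|\tilde s|\le s_*$, then $\lambda\le T+\delta$. Otherwise $\lambda\le1+\delta$. This proves (i).

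*Error rates.* Markov's inequality gives $G(T>K)\le G(\lambda>K-1)\le\delta$.

For the other error, $T\le K$ implies that $|\tilde s|>s_*$ or $\lambda\le K+1$. We bound three events under the accepted CLWE law.

- On $\{|\tilde s|>s_*\}$ we have $\lambda\le2$. This event has probability at most $2\eta+o(1)$.
- On $\mathcal B\cap\{\lambda\le K+1\}$ the density is at most $K+2$. This event has probability at most $(K+2)2\beta+o(1)=\eta+o(1)$.
- Off $\mathcal B$, we have $\|\gamma rs+e\|>\beta/3$ unless $\gamma h|s|>\beta/3$ or $|e|>\beta/3$. By the bounds on $F$ and Chebyshev's inequality, $\mathcal B^c$ has probability at most

$$\frac1Z\Big(\frac9{4J\beta^2}+\frac{36Jh^2}{\beta^2}+o(1)\Big)\le2\eta+o(1).$$

Thus $G_w(T\le K)\le5\eta+o(1)\le\delta$ for large $k$, which proves (ii). $\square$
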